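# Recovering Interlayer Edges without Shared Nodes in Latent Multilayer Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Multimodal systems are often measured one layer at a time, so the edges between layers must be inferred. Ondrus, Cribben and Feng (2025) model these edges by a joint low-rank matrix. They bound its entrywise error by $\sum_\alpha\sqrt{\log p_\alpha/n_\alpha}$, assuming that the interlayer error is of the order of the intralayer error. Their rank condition does not identify the interlayer edges, and other completion guarantees require shared nodes. We determine when, and how accurately, these edges can be recovered from disjoint layers in two designs. For fixed nodes, we impose the rank condition on an entrywise power of the latent matrix and characterize exact recovery. We obtain an optimal rate that grows with the number of layers $l$ like $\sqrt{\log l}$ instead of $l$. For nodes drawn from a common unknown law, consistent recovery is possible exactly when that law has no orthogonal symmetry. We give matching rates for smooth laws. With many well-sampled layers, we find the exact optimal constant for every asymmetric law, and attain it without knowing the law.

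## 1 Introduction

Many scientific data sets describe one system through several groups of variables. In neuroimaging, for example, each modality has its own nodes and its own samples. A multilayer network records dependence both within and between these groups. The edges between groups are the hardest to estimate, because their endpoints are never observed together.

Building on Chandrasekaran et al. (2012), Ondrus et al. (2025) write the precision matrix of each layer as a sparse matrix plus a diagonal block of one low-rank matrix $L^*$. For $l$ layers with $p_\alpha$ nodes and $n_\alpha$ samples, their Theorem 5.4 states that

$$\|\hat L-L^*\|_\infty\lesssim\sum_{\alpha=1}^l\sqrt{\frac{\log p_\alpha}{n_\alpha}},\tag{1}$$

provided that the unobserved blocks are estimated at the same rate as the observed ones. This proviso contains the main difficulty. Rotating the latent positions of one layer changes the interlayer edges and leaves the distribution of the data unchanged.

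Some link between layers is therefore necessary. The usual link is a set of shared nodes, which this model does not have. We use the shape of the cloud of latent positions instead. Our contributions are as follows:

- We strengthen the rank condition and describe all completions that satisfy it. This gives a necessary and sufficient condition for uniqueness (Theorem 5.1).
- We prove a bound with no assumption on the estimator's error. For $l$ layers with $m$ nodes and $n$ samples each, it is $\sqrt{\log(lm)/(n-m)}$, compared with $l\sqrt{\log m/n}$ in (1) (Theorem 5.2).
- For random nodes, we recover $L^*$ up to the symmetries of their law (Theorem 5.3). We prove matching lower bounds and locate the sample threshold at $n/m=1$ (Theorem 5.4).
- We find the exact first-order error for every asymmetric law when there are many well-sampled layers (Theorem 5.5).

## 2 Related methods

Earlier methods link blocks either through shared nodes or through shared geometry; see Table 1. Bishop and Yu (2014) align overlapping blocks sequentially, and Chang et al. (2022) give entrywise bounds for that procedure. Zheng and Tang (2024) treat chains of blocks, and Zheng et al. (2026) synchronize all overlaps at once. These alignments need at least $r$ shared nodes, where $r$ is the rank.

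The closest work without shared nodes is Zhang (2018), who matches the Laplace transforms of two samples of size $m$. It estimates the rotation to order $\sqrt{\log m/m}$ under a slope condition that includes having finitely many solutions. We also match all moments, but we prove the required slope for every law, remove the factor $\sqrt{\log m}$ from the node-sampling error, and give lower bounds. Agterberg et al. (2020) combine rotations with kernel means to compare networks. Gulrajani and Hashimoto (2022) relate non-identifiability to symmetries of a distribution, and Syrota et al. (2026) study identifiable alignment of unpaired representations. Ongie et al. (2017) use the rank of polynomial features for matrix completion, and Goyens et al. (2024) register point clouds by matching algebraic varieties.

We use these ideas together with several classical ones. Our first stage adapts the shrinking thresholds of Netrapalli et al. (2014), with a row-wise perturbation bound in the spirit of Fan et al. (2018). Our last stage is a regularized generalized method of moments step (Hansen, 1982; Carrasco and Florens, 2000). Adaptation to an unknown law is classical in the two-sample location problem (Stein, 1956; Beran, 1974).

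| Method | Link between layers | Guarantee |
|---|---|---|
| Bishop and Yu (2014) | shared nodes | Frobenius error |
| Chang et al. (2022); Zheng and Tang (2024) | shared nodes | entrywise error |
| Zheng et al. (2026) | shared nodes | alignment error |
| Zhang (2018) | common law, slope condition | rotation error, two layers |
| Ondrus et al. (2025) | interlayer rate assumed | bound (1) |
| This paper | common variety or common law | optimal entrywise rates, exact constant |

Table 1: What each method uses to link layers, and what it bounds.

## 3 Preliminaries

### 3.1 Notation

We write $\|\cdot\|$ for Euclidean, Hilbert and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The largest absolute entry and the largest row norm are $\|\cdot\|_\infty$ and $\|\cdot\|_{2,\infty}$. The rank is $\mathcal R(\cdot)$. The closed unit ball of $\mathbb R^r$ is $\mathbb B$, the orthogonal group is $O(r)$, and the skew-symmetric matrices form $\mathfrak{so}(r)$. For symmetric $Y$, the columns of $\mathrm{Top}_r(Y)$ are the $r$ leading unit eigenvectors, scaled by the square roots of the positive parts of their eigenvalues.

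### 3.2 Multilayer Graph Structure

The layers $\omega_1,\dots,\omega_l$ partition $\{1,\dots,p\}$, with $l\ge2$ and $p_\alpha=|\omega_\alpha|\ge2$. The supra-adjacency matrix $L^*=HH^T$ has rank $r$. The rows $h_i\in\mathbb R^r$ of $H$ are the latent positions. Those of layer $\alpha$ form $H_\alpha$, and $L^*_\alpha=H_\alpha H_\alpha^T$. For $g\in O(r)^l$ and a closed subgroup $G\subseteq O(r)$, define

$$L^g_{\alpha\beta}=H_\alpha g_\alpha^Tg_\beta H_\beta^T,\qquad d_G(\hat L,L^*)=\min_{g\in G^l}\|\hat L-L^g\|_\infty .$$

For $G=\{I\}$, this is the ordinary error $\|\hat L-L^*\|_\infty$.

**Remark 1.** Suppose $\mathcal R(L^*_\alpha)=\mathcal R(L^*)$ for all $\alpha$, and take $g=(-I,I,\dots,I)$. Then $L^g\ne L^*$, although the two matrices have the same diagonal blocks and spectrum. Hence the recovery and consistency claims in Theorems 5.1 and 5.2 of Ondrus et al. (2025) cannot hold for disjoint layers without a condition linking the layers.

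### 3.3 Problem Setting

Independently across layers, we observe $n_\alpha$ i.i.d. Gaussian vectors with unknown mean and precision matrix $\Theta_\alpha=S^*_\alpha+L^*_\alpha\succ0$. Their sample covariance, with divisor $n_\alpha-1$, is $\tilde\Sigma_\alpha$. As in the simulations of Ondrus et al. (2025), latent edge weights are of order one:

- **(A1)** All $h_i$ lie in $\mathbb B$, and all diagonal entries of $\Theta_\alpha$ are at most $M$.
- **(A2)** $H_\alpha^TH_\alpha\succeq\lambda p_\alpha I$ for every $\alpha$, where $\lambda>0$.
- **(A3)** Each row of $S^*_\alpha$ has at most $\kappa p_\alpha$ nonzero entries, where $\kappa=\kappa(r,\lambda)>0$ is fixed in Section 8.1.

Put $\nu_\alpha=n_\alpha-p_\alpha$. The *sample rate* $\varepsilon$ and the *node rate* $\eta$ are the positive solutions of

$$\sum_\alpha p_\alpha e^{-\nu_\alpha\varepsilon^2}=\frac12,\qquad\sum_\alpha e^{-p_\alpha\eta^2}=\frac12.\tag{2}$$

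Statements involving $\varepsilon$ assume that all $\nu_\alpha>0$. If $p_\alpha=m$ and $n_\alpha=n$ for all $\alpha$, then $\varepsilon=\sqrt{\log(2lm)/(n-m)}$ and $\eta=\sqrt{\log(2l)/m}$.

**Fixed design.** Let $K_D(L)$ have entries $(1+L_{ij})^D$. The *lifted rank condition* on $L$ is

$$\mathcal R(K_D(L_\alpha))=\mathcal R(K_D(L))\quad\text{for every }\alpha.\tag{3}$$

Let $\mathcal V_D(H)$ be the common zero set of all polynomials of degree at most $D$ that vanish at every $h_i$. Its symmetry group is $G_D(H)=\{Q\in O(r):Q\mathcal V_D(H)=\mathcal V_D(H)\}$. Condition (3) says that each layer alone determines this variety.

**Random design.** The $h_i$ are i.i.d. from an unknown law $P$ on $\mathbb B$ with $\mathbb E\,hh^T\succeq2\lambda I$. The $S^*_\alpha$ may depend on $H$, subject to (A1) and (A3). Let $G(P)$ be the group of $Q\in O(r)$ preserving $P$, and call $P$ *asymmetric* if $G(P)=\{I\}$. Define $G_D(P)$ as above, with the support of $P$ in place of the rows.

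Unless stated otherwise, constants $C,c>0$ depend only on $r,\lambda,M,D$ and on $\mathcal V_D(H)$ or $P$. They never depend on $l$, $p_\alpha$ or $n_\alpha$.

## 4 Methodology

We first estimate the positions in each layer up to an orthogonal map, and then align the layers.

**Algorithm 1: Layerwise estimation**

1. Set $\hat\Theta_\alpha=\frac{\nu_\alpha}{n_\alpha-1}\tilde\Sigma_\alpha^{-1}$ and $H^{(0)}=0$. Write $L^{(k)}=H^{(k)}H^{(k)T}$.
2. For $k=0,\dots,\lceil\log_2n_\alpha\rceil-1$, clip each entry of $\hat\Theta_\alpha$ to $[L^{(k)}_{ij}-2^{-k},L^{(k)}_{ij}+2^{-k}]$, obtaining $Y^{(k)}$. Set $H^{(k+1)}=\mathrm{Top}_r(Y^{(k)})$. If $\|L^{(k+1)}-L^{(k)}\|_\infty>2^{1-k}$, discard this iterate and stop.
3. Project the rows of the last retained iterate onto $\mathbb B$. Output the result $\hat H_\alpha$, with rows $\hat h_i$, and $\hat S_\alpha=\hat\Theta_\alpha-\hat H_\alpha\hat H_\alpha^T$.

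Alignment uses the two feature maps

$$\phi(x)=(1,x)^{\otimes D},\qquad\psi(x)=\big(x^{\otimes k}/\sqrt{k!}\big)_{k\ge0}.$$

Their inner products are $(1+x^Ty)^D$ and $e^{x^Ty}$. Both maps are smooth, with derivatives of each order bounded on $\mathbb B$. The group $O(r)$ acts isometrically on the tensor spaces, with $Q\cdot\phi(x)=\phi(Qx)$ and $Q\cdot\psi(x)=\psi(Qx)$. It acts on operators by conjugation.

**Algorithm 2: Alignment, with degree $D\ge0$ and weight $w\in[0,1]$**

1. Let $\hat B_\alpha$ and $\hat\mu_\alpha$ be the averages of $\phi(\hat h_i)\phi(\hat h_i)^T$ and $\psi(\hat h_i)$ over $\omega_\alpha$. Let $\hat\Pi_\alpha$ project onto the eigenvectors of $\hat B_\alpha$ with eigenvalue above $\sqrt\varepsilon$.
2. Set $\hat Q_1=I$. For $\alpha\ge2$, choose $\hat Q_\alpha$ in an $\varepsilon$-net of $O(r)$ to minimize
$$\Delta_\alpha(Q)=\|Q\cdot\hat\Pi_\alpha-\hat\Pi_1\|_F+w\|Q\cdot\hat\mu_\alpha-\hat\mu_1\|.$$
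3. Set $\tilde h_i=\hat Q_\alpha\hat h_i$ for $i\in\omega_\alpha$. Output $\hat L_{ij}=\tilde h_i^T\tilde h_j$.

One further step attains the optimal constant. For a law $P$ on $\mathbb B$, $A\in\mathfrak{so}(r)$ and $\zeta>0$, put

$$\mu(P)=\mathbb E\,\psi(h),\qquad T(P)A=\mathbb E[d\psi(h)Ah],\qquad\Gamma(P)=\operatorname{Cov}\psi(h)+\zeta I.$$

Let $\Lambda(P)=(T^*\Gamma^{-1}T)^{-1}T^*\Gamma^{-1}$, or zero if the inverse does not exist.

**Algorithm 3: Refinement**

1. Run Algorithm 2 with $D=0$ and $w=\varepsilon/(\varepsilon+\eta)$. Let $\tilde P_\alpha$ be the empirical law of the $\tilde h_i$ in layer $\alpha$.
2. With $\zeta=(\eta+\varepsilon/\eta)^{1/4}$, set $\hat A_\alpha=\Lambda(\tilde P_1)\{\mu(\tilde P_\alpha)-\mu(\tilde P_1)\}$.
3. Output the Gram matrix of the vectors $e^{-\hat A_\alpha}\tilde h_i$, where $i\in\omega_\alpha$.

All computations with $\psi$ take place in the span of finitely many vectors with explicit inner products. The net needs $O(\varepsilon^{-r(r-1)/2})$ points. Thus the algorithms run in polynomial time for fixed $r$ and $D$.

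## 5 Theoretical analysis

We begin with exactly known diagonal blocks. All proofs are in the Supplementary Materials.

**Theorem 5.1 (Exact recovery).** *Let $L^*$ satisfy (3) for some $D\ge1$. The positive semidefinite matrices that satisfy (3) and have the same diagonal blocks as $L^*$ are exactly the $L^g$ with $g\in G_D(H)^l$. In particular, $L^*$ is the only one if and only if $G_D(H)=\{I\}$.*

This recovery is stable under sampling noise and unknown sparse components.

**Theorem 5.2 (Rate for fixed nodes).** *Assume (A1)–(A3) and (3), and let the nonzero eigenvalues of each $K_D(L^*_\alpha)$ be at least $\lambda p_\alpha$. Run Algorithms 1 and 2 with $w=0$. For $1\le\tau\le c/\varepsilon$, with probability at least $1-2^{-\tau}$,*

$$d_{G_D(H)}(\hat L,L^*)+\max_\alpha\|\hat S_\alpha-S^*_\alpha\|_\infty\le C\sqrt\tau\,\varepsilon .$$

*In particular, $\|\hat L-L^*\|_\infty\le C\sqrt\tau\,\varepsilon$ on this event whenever the completion in Theorem 5.1 is unique.*

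**Remark 2.** We always have $\varepsilon^2\le2s^2$, where $s^2=\sum_\alpha\log p_\alpha/\nu_\alpha$. Indeed, $x_\alpha=\nu_\alpha s^2/\log p_\alpha\ge1$ satisfies $p_\alpha e^{-2\nu_\alpha s^2}\le2^{1-2x_\alpha}\le1/(2x_\alpha)$, and $\sum1/x_\alpha=1$. So if all $n_\alpha\ge2p_\alpha$, then $\varepsilon$ is at most twice the sum in (1). For equal layers, the ratio of that sum to $\varepsilon$ is at least of order $l/\sqrt{\log l}$.

For random nodes, no algebraic relation or smoothness is needed.

**Theorem 5.3 (Rate for random nodes).** *In the random design, run Algorithms 1 and 2 with any $D\ge0$ and $w=\varepsilon/(\varepsilon+\eta)$. For $1\le\tau\le c\min(\varepsilon^{-1},\eta^{-2})$, with probability at least $1-3\cdot2^{-\tau}$,*

$$d_{G(P)}(\hat L,L^*)\le C\sqrt\tau\,(\varepsilon+\eta).$$

*If $G_D(P)$ is finite, the bound improves to $C\sqrt\tau\,\varepsilon$.*

To describe the node term, we use Fisher information in the variational form of Huber (1964). For $A\in\mathfrak{so}(r)$, let

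$$J(A)=\sup_{f\in C^1}\big\{2\,\mathbb E[\nabla f(h)^TAh]-\operatorname{Var}f(h)\big\},\qquad|A|_P=\max_{x,y\in\operatorname{supp}P}|x^TAy|.$$

Define

$$\sigma(P)=\sup_{A\ne0}\frac{|A|_P}{\sqrt{J(A)}},$$

with $\sigma(P)=0$ when $r=1$. Thus $\sigma(P)>0$ exactly when some direction of rotation has finite information. Call $P$ *diffuse* if $P\ge P_0$ for some nonzero measure $P_0$ that is a bi-Lipschitz image of an absolutely continuous measure on a subset of $\mathbb R^k$, $k\ge1$.

**Theorem 5.4 (Lower bounds).** *Consider the random design with zero means and $S^*_\alpha=I$, and fix $0<\delta<1$. There is $c=c(P,\delta)>0$ such that, if $\eta\le c$, every estimator, even one that knows $P$, satisfies*

$$\mathbb P\big(\|\hat L-L^*\|_\infty\ge cx\big)\ge1/6$$

*in each of the following cases:*

- *(a) $x=1$, if $G(P)\ne\{I\}$;*
- *(b) $x=\eta$, if $\sigma(P)>0$;*
- *(c) $x=\varepsilon$, if $P$ is diffuse, all $n_\alpha\ge(1+\delta)p_\alpha$, and $\varepsilon\le c$;*
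- *(d) $x=1$, if $P$ has a bounded density and some $n_\alpha\le(1-\delta)p_\alpha$.*

*Parts (a) and (b) hold even if the diagonal blocks are revealed exactly.*

**Remark 3.** As $\varepsilon,\eta\to0$, consistent recovery is therefore possible if and only if $P$ is asymmetric. By (b), more samples cannot in general compensate for few nodes. By (d), the requirement $n_\alpha>p_\alpha$ cannot be relaxed by any constant factor.

Our last result identifies the constant in the node term.

**Theorem 5.5 (Exact optimal constant).** *Let $r\ge2$ and let $P$ be any asymmetric law in the random design. Then $\sigma(P)<\infty$. Suppose $\eta\to0$, $\varepsilon/\eta\to0$ and $\eta^2\min_\alpha p_\alpha\to\infty$. For every $\theta>0$, Algorithm 3 satisfies*

$$\mathbb P\Big(\|\hat L-L^*\|_\infty\le(\sqrt8\,\sigma(P)+\theta)\,\eta\Big)\to1.$$

*When $S^*_\alpha=I$, every estimator, even one given $P$ and the exact diagonal blocks, satisfies*

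$$\mathbb P\Big(\|\hat L-L^*\|_\infty\ge(\sqrt8\,\sigma(P)-\theta)\,\eta\Big)\to1.$$

For equal layers, the first and third conditions read $1\ll\log l\ll m$. The optimal error is then $(\sigma(P)+o(1))\sqrt{8\log l/m}$.

## 6 Examples

**Communities.** Suppose the positions take $r$ linearly independent values $v_1,\dots,v_r$, each held by at least a fixed fraction of every layer. In this basis, the equations $x_ax_b=0$ for $a\ne b$ and $\sum x_a=1$ show that $\mathcal V_2(H)=\{v_1,\dots,v_r\}$. Hence $G_2(H)$ consists of the permutations preserving their Gram matrix. If the lengths $\|v_a\|$ are distinct, Theorem 5.2 recovers $L^*$, even when community proportions differ between layers.

The simulations of Ondrus et al. (2025) use, after rescaling, the uniform law on an orthonormal basis. There Theorem 5.3 gives rate $\varepsilon$ up to relabeling the communities in each layer. Theorem 5.4(a) shows that the relabeling cannot be resolved.

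**One quadratic relation.** Let $r\ge2$ and consider an ellipsoid $\sum a_k(x_k-c_k)^2=1$ inside $\mathbb B$, with distinct $a_k>0$ and nonzero $c_k$. An orthogonal symmetry preserves each principal direction up to sign and fixes the center, so it is the identity. If $P$ has a positive density on this surface, then $P$ is diffuse and $G_2(P)=\{I\}$. The optimal rate is thus $\varepsilon$ when all $n_\alpha\ge(1+\delta)p_\alpha$. Such rows satisfy the hypotheses of Theorem 5.2, for a suitable $\lambda$, with probability tending to one as $\eta\to0$. So the rate of that theorem is also optimal.

**Smooth laws.** Let $r\ge2$ and let $P$ be asymmetric, with a density $f$ such that $\sqrt f$ is Lipschitz on $\mathbb R^r$. Integration by parts gives $J(A)=4\int((\nabla\sqrt f)^TAx)^2dx<\infty$. The optimal rate is $\varepsilon+\eta$ when all $n_\alpha\ge(1+\delta)p_\alpha$.

## 7 Discussion

A common variety or a common law can replace shared nodes, and its symmetry group is exactly the ambiguity that remains. Either link is a modeling assumption. By Remark 1, layerwise data alone cannot confirm it.

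Three questions remain. We treat $r$ and $D$ as fixed, and our finite-sample constants are not uniform over varieties or laws. We do not prove that $\varepsilon$ is optimal when $n_\alpha-p_\alpha=o(p_\alpha)$. Finally, if $\sigma(P)=0$ but no $G_D(P)$ is finite, Theorem 5.5 gives error $o(\eta)$ without identifying its order.

## 8 Supplementary Materials

### 8.1 Auxiliary lemmas

**Lemma 8.1 (Row-wise perturbation).** *Let $H\in\mathbb R^{m\times r}$ have rows in $\mathbb B$ and $H^TH\succeq\lambda mI$. Let $E$ be symmetric with absolute row sums at most $um$, where $u\le\lambda/4$. There is $C_0=C_0(r,\lambda)\ge2/\lambda$ such that $\hat H=\mathrm{Top}_r(HH^T+E)$ satisfies*

$$\min_{Q\in O(r)}\|\hat H-HQ\|_{2,\infty}\le C_0u,\qquad\|\hat H\hat H^T-HH^T\|_\infty\le C_0u.$$

*Proof.* Since $\|E\|\le um$, Weyl's inequality gives $\Xi=\hat H^T\hat H\succeq\frac34\lambda mI$ and $\|\hat H\hat H^T-HH^T\|\le2um$. Lemma 5.4 of Tu et al. (2016) states that

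$$\min_Q\|\hat H-HQ\|_F^2\le\frac{\|\hat H\hat H^T-HH^T\|_F^2}{2(\sqrt2-1)\lambda_{\min}(H^TH)}.$$

The difference in the numerator has rank at most $2r$. After replacing $H$ by $HQ$, the matrix $Z=\hat H-H$ therefore satisfies $\|Z\|\le Cu\sqrt m$. The eigenvector equation $(HH^T+E)\hat H=\hat H\Xi$ gives

$$Z=-HZ^T\hat H\Xi^{-1}+E\hat H\Xi^{-1}.$$

As $\|\hat H\Xi^{-1}\|\le C/\sqrt m$, we obtain $\|Z\|_{2,\infty}\le Cu+\frac{4u}{3\lambda}(1+\|Z\|_{2,\infty})$. Since $4u/(3\lambda)\le1/3$, both claims follow. ∎

We take $\kappa=1/(8C_0)$ in (A3).

**Lemma 8.2 (Layerwise error).** *Assume (A1)–(A3) and $1\le\tau\le c/\varepsilon$. With probability at least $1-2^{-\tau}$, there are $O_\alpha\in O(r)$ such that, for all $\alpha$,*

$$\max_{i\in\omega_\alpha}\|\hat h_i-O_\alpha h_i\|+\|\hat S_\alpha-S^*_\alpha\|_\infty\le C\sqrt\tau\,\varepsilon.$$

*Proof.* For fixed $a\ne0$, the ratio $\nu_\alpha a^T\Theta_\alpha a/a^T\hat\Theta_\alpha a$ has the $\chi^2_{\nu_\alpha}$ law (Muirhead, 1982, Theorem 3.2.12). Also, $\mathbb P(|\chi^2_\nu/\nu-1|>z)\le2e^{-\nu z^2/8}$ for $0<z<1$. Apply this with $z=4\sqrt\tau\varepsilon\le1/2$ to the $p_\alpha^2$ vectors $e_i$ and $e_i\pm e_j$, $i<j$. By polarization, $\|\hat\Theta_\alpha-\Theta_\alpha\|_\infty\le u:=2Mz$ for all $\alpha$, except with probability at most

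$$2\sum_\alpha p_\alpha^2e^{-2\tau\nu_\alpha\varepsilon^2}\le2\Big(\sum_\alpha p_\alpha e^{-\nu_\alpha\varepsilon^2}\Big)^{2\tau}\le2^{-\tau}.$$

Suppose $\|L^{(k)}-L^*_\alpha\|_\infty\le2^{-k}$, as holds for $k=0$, and suppose $2^{-k}\ge4C_0u$. Each clipping interval contains the corresponding entry of $L^*_\alpha$. So the entries of $Y^{(k)}-L^*_\alpha$ are bounded by $u$ off the support of $S^*_\alpha$, and by $2^{1-k}$ on it. Their absolute row averages are at most $u+\kappa2^{1-k}\le2^{-k}/(2C_0)$. Lemma 8.1 gives $\|L^{(k+1)}-L^*_\alpha\|_\infty\le2^{-k-1}$, and the iterate is retained.

This induction reaches an index $k$ with $2^{-k}\le\max(4C_0u,1/n_\alpha)\le C\sqrt\tau\varepsilon$. All later retained steps together change an entry by at most $4\cdot2^{-k}$. Applying Lemma 8.1 to the last retained matrix gives the row bound, and projection onto $\mathbb B$ cannot increase it. The bound on $\hat S_\alpha$ follows. ∎

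**Lemma 8.3 (Linear growth).** *Let $O(r)$ act by linear isometries on a Hilbert space. Suppose $Q\mapsto Q\cdot v$ is smooth, and let $G$ be the stabilizer of $v$. Then there is $\gamma>0$ with $\|Q\cdot v-v\|\ge\gamma\operatorname{dist}(Q,G)$ for all $Q$.*

*Proof.* Otherwise there are $Q_k\notin G$ with $\|Q_k\cdot v-v\|/\operatorname{dist}(Q_k,G)\to0$. Right multiplication by an element of $G$ changes neither quantity, so assume $\operatorname{dist}(Q_k,G)=\|Q_k-I\|$. Every limit point of $Q_k$ fixes $v$, and hence $Q_k\to I$.

Write $Q_k=e^{t_kA_k}$ with $\|A_k\|=1$ and $0<t_k\to0$. Pass to a subsequence with $A_k\to A$. The derivative of $t\mapsto e^{tA}\cdot v$ then vanishes at zero, and by the group property it vanishes everywhere. So $e^{t_kA}\in G$ and $\operatorname{dist}(Q_k,G)=o(t_k)$. This contradicts $\|Q_k-I\|\sim t_k$. ∎

**Lemma 8.4 (Node averages).** *In the random design, let $1\le\tau\le c/\eta^2$. With probability at least $1-2^{1-\tau}$, the averages over every layer of*

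$$hh^T,\quad\phi(h)\phi(h)^T,\quad\psi(h),\quad\psi(h)\otimes\psi(h),\quad(A\mapsto d\psi(h)Ah)$$

*are within $C\sqrt\tau\eta$ of their expectations. On this event (A2) holds.*

*Proof.* Stack these quantities into one bounded Hilbert-valued variable. An average of $m$ independent centered variables of norm at most $b$ has norm exceeding $u$ with probability at most $2e^{-mu^2/(2b^2)}$ (Pinelis, 1994, Theorem 3.5). Take $u=b\sqrt{2\tau}\eta$ and use $\sum_\alpha e^{-\tau p_\alpha\eta^2}\le2^{-\tau}$. ∎

### 8.2 Proofs of Theorems 5.1–5.3

*Proof of Theorem 5.1.* Let $\mathcal W$ be the span of the $\phi(h_i)$. Polynomials of degree at most $D$ are the functions $\langle v,\phi(\cdot)\rangle$. Hence $\mathcal V_D(H)=\phi^{-1}(\mathcal W)$ and $\mathcal W=\operatorname{span}\phi(\mathcal V_D(H))$, so $G_D(H)$ is the stabilizer of $\mathcal W$.

For any positive semidefinite $L$, the matrix $K_D(L)$ is the Gram matrix of the features of its positions. Thus (3) says that all layers have the same feature span. In particular, a linear form vanishing on one layer vanishes on all, so $\mathcal R(L)=\mathcal R(L_\alpha)$.

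A completion satisfying (3) therefore has rank $r$. Two factors of $L^*_\alpha$ with $r$ columns differ by an orthogonal map, so the completion is some $L^g$, and we may take $g_1=I$. The feature spans of its layers are $g_\alpha\cdot\mathcal W$. They coincide exactly when every $g_\alpha\in G_D(H)$. Finally, since each $H_\alpha$ has rank $r$, we have $L^g=L^*$ exactly when all $g_\alpha$ are equal. ∎

*Proof of Theorems 5.2 and 5.3.* Let $B_\alpha$ be the average of $\phi(h_i)\phi(h_i)^T$ over $\omega_\alpha$. In the fixed design, $B_\alpha$ has range $\mathcal W$ and nonzero eigenvalues at least $\lambda$.

In the random design, let $\mathcal W=\operatorname{span}\phi(\operatorname{supp}P)$, which is the range of $\mathbb E\,\phi\phi^T$. The range of $B_\alpha$ is almost surely contained in $\mathcal W$. On the event of Lemma 8.4 it equals $\mathcal W$, and the nonzero eigenvalues are bounded below by a constant. We then apply Lemma 8.2 conditionally on $H$.

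In both designs, let $\Pi$ project onto $\mathcal W$, and let $G_D$ be its stabilizer. Lemma 8.2 gives $\|\hat B_\alpha-O_\alpha\cdot B_\alpha\|_F\le C\sqrt\tau\varepsilon$. Since $\tau\varepsilon\le c$, the threshold $\sqrt\varepsilon$ selects exactly $\dim\mathcal W$ eigenvalues. The Davis–Kahan theorem gives $\|\hat\Pi_\alpha-O_\alpha\cdot\Pi\|_F\le C\sqrt\tau\varepsilon$. In the random design, also $w\|\hat\mu_\alpha-O_\alpha\cdot\mu(P)\|\le C\sqrt\tau\varepsilon$. Writing $U=O_1^TQO_\alpha$, we obtain, uniformly in $Q$,

$$\Delta_\alpha(Q)=\|U\cdot\Pi-\Pi\|_F+w\|U\cdot\mu(P)-\mu(P)\|+O(\sqrt\tau\varepsilon),$$

where the second term is absent in the fixed design.

Some net point has $\|U-I\|\le\varepsilon$. So both terms are $O(\sqrt\tau\varepsilon)$ at $U_\alpha=O_1^T\hat Q_\alpha O_\alpha$. The stabilizer of $\mu(P)$ is $G(P)$, because moments determine a law on $\mathbb B$. Lemma 8.3 yields

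$$\operatorname{dist}(U_\alpha,G_D)\le C\sqrt\tau\varepsilon,\qquad\operatorname{dist}(U_\alpha,G(P))\le C\sqrt\tau(\varepsilon+\eta),\tag{4}$$

the second in the random design. Moreover,

$$O_1^T\tilde h_i=U_\alpha h_i+O(\sqrt\tau\varepsilon)\qquad(i\in\omega_\alpha).\tag{5}$$

Taking $g_\alpha$ to be the group element nearest to $U_\alpha$ proves Theorem 5.2 and the first claim of Theorem 5.3.

Finally, suppose $G_D(P)\supseteq G(P)$ is finite. For small $c$, both bounds in (4) are below half the least distance between its distinct elements. The two nearest elements then coincide, so $\operatorname{dist}(U_\alpha,G(P))\le C\sqrt\tau\varepsilon$. ∎

### 8.3 Proof of the upper bound in Theorem 5.5

*Step 1: the limiting information.* Write $T,\Gamma,\Lambda,\sigma$ for their values at $P$. Lemma 8.3 gives $\|TA\|\ge c\|A\|$. For $\zeta\le1$ we have $\zeta I\preceq\Gamma\preceq4I$, so $T^*\Gamma^{-1}T\succeq cI$ and $\|\Lambda\|\le C/\zeta$. With $f_v=\langle v,\psi(\cdot)\rangle$,

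$$J_\zeta(A):=\langle TA,\Gamma^{-1}TA\rangle=\sup_v\big\{2\,\mathbb E[\nabla f_v(h)^TAh]-\operatorname{Var}f_v(h)-\zeta\|v\|^2\big\}.$$

The $f_v$ are smooth and include all polynomials, which are dense in $C^1(\mathbb B)$. Thus $J_\zeta\uparrow J$ as $\zeta\downarrow0$, and $\sigma<\infty$.

The support of $P$ spans $\mathbb R^r$, so $|\cdot|_P$ is a norm. For any $b$ below the infimum of $J$ on its unit sphere, the increasing open sets $\{J_\zeta>b\}$ cover that compact sphere. Hence $\sigma_\zeta:=\sup_{A\ne0}|A|_P/\sqrt{J_\zeta(A)}$ decreases to $\sigma$.

*Step 2: linearization.* Fix $\tau$ and work on the event of Theorem 5.3, allowing implied constants to depend on $\tau$. A common orthogonal map applied to all $\tilde h_i$ does not change the output, so take $O_1=I$. By (4) and (5), $\tilde h_i=e^{A_\alpha}h_i+O(\varepsilon)$, with $A_1=0$ and $A_\alpha=O(\eta)$.

Let $\xi_\alpha$ be the average of $\psi(h_i)-\mu(P)$ over $\omega_\alpha$. Taylor's formula and Lemma 8.4 give

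$$\mu(\tilde P_\alpha)=\mu(P)+TA_\alpha+\xi_\alpha+O(\varepsilon+\eta^2),\qquad\xi_\alpha=O(\eta).$$

The operators $T(\tilde P_1)$ and $\Gamma(\tilde P_1)$ are within $O(\eta)$ of $T$ and $\Gamma$. So $\Gamma^{-1}$ and $(T^*\Gamma^{-1}T)^{-1}$ change by $O(\eta/\zeta^2)$, and $\Lambda(\tilde P_1)=\Lambda+O(\eta/\zeta^3)$. Put $Z_\alpha=\Lambda\xi_\alpha$. Since $\Lambda T=I$ and $\varepsilon+\eta^2=\eta\zeta^4$,

$$\hat A_\alpha=A_\alpha+Z_\alpha-Z_1+O(\eta\zeta).$$

Quadratic terms in the exponentials are $O(\eta^2/\zeta^2)=o(\eta)$. The refined positions are therefore $h_i-(Z_\alpha-Z_1)h_i+o(\eta)$. By skew-symmetry, uniformly in $i\in\omega_\alpha$ and $j\in\omega_\beta$,

$$\hat L_{ij}-L^*_{ij}=h_i^T(Z_\alpha-Z_\beta)h_j+o(\eta).$$

Hence $\|\hat L-L^*\|_\infty\le2\max_\alpha|Z_\alpha|_P+o(\eta)$.

*Step 3: the maximum.* Fix $x,y\in\operatorname{supp}P$. Unconditionally, $x^TZ_\alpha y$ averages $p_\alpha$ i.i.d. centered variables bounded by $C/\zeta$. Their variance is at most $\sigma_\zeta^2$, because

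$$\Lambda\operatorname{Cov}(\psi)\Lambda^*\preceq\Lambda\Gamma\Lambda^*=(T^*\Gamma^{-1}T)^{-1}.$$

Let $u=(\sqrt2\sigma+\theta)\eta$, so that $u/\zeta\to0$. Bernstein's inequality gives, eventually and for some $c_\theta>0$,

$$\mathbb P(|x^TZ_\alpha y|>u)\le2\exp\Big(-\frac{p_\alpha u^2}{2\sigma_\zeta^2+Cu/\zeta}\Big)\le2e^{-(1+c_\theta)p_\alpha\eta^2}.$$

By (2), the sum over $\alpha$ is at most $\exp(-c_\theta\eta^2\min p_\alpha)\to0$. Finitely many pairs $(x,y)$ determine $|\cdot|_P$ within a factor $1+\theta$. Thus $\max_\alpha|Z_\alpha|_P\le(1+\theta)u$ with probability tending to one. Since $\theta$ and $\tau$ are arbitrary, the upper bound follows. ∎

### 8.4 Lower bounds from the nodes

**Lemma 8.5 (Overlap of rotated samples).** *Suppose $J=J(A)<\infty$, and let $P_t$ be the law of $e^{tA}h$. As $t\downarrow0$, uniformly in $m$,*

$$1-\mathrm{TV}(P^{\otimes m},P_t^{\otimes m})\ge\exp\{-(J/8+o(1))mt^2-C_A\sqrt m\,t\}.$$

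*Proof.* The definition of $J$ gives $|\mathbb E[\nabla f^TAh]|\le\sqrt J\|f\|_{L^2(P)}$. So there is $s$ with $\mathbb Es^2\le J$ and $\mathbb E[\nabla f^TAh]=\mathbb E[sf]$ for all $f\in C^1$. Apply this to $f(e^{uA}\cdot)$ and integrate in $u$. Since smooth functions determine signed measures, every Borel set $B$ satisfies

$$P_t(B)-P(B)=\int_0^t\mathbb E[s(h)1_B(e^{uA}h)]\,du.$$

Put $k_B(u)=\mathbb E[s(h)^21_B(e^{uA}h)]$. The integrand is bounded in absolute value by $\sqrt{P_u(B)k_B(u)}$. Integrating this differential inequality and using Cauchy–Schwarz gives

$$\big(\sqrt{P_t(B)}-\sqrt{P(B)}\big)^2\le\frac t4\int_0^tk_B(u)\,du.\tag{6}$$

Let $a^2,b^2$ be the densities of $P,P_t$ with respect to $P+P_t$. Summing (6) over a finite partition and taking the supremum over partitions gives $\int(a-b)^2\le Jt^2/4$. Thus $\rho:=\int ab\ge1-Jt^2/8$.

Fix $\theta>0$ and take $B=\{b>(1+\theta)a\}$. Then $P(B)\le P_t(B)=O(t^2)$, and (6) gives $\sup_{u\le t}P_u(B)=O(t^2)$. Integrability of $s^2$ implies $\sup_{u\le t}k_B(u)\to0$. Using (6) again, with $\sqrt{P(B)}\le\sqrt{P_t(B)}/(1+\theta)$, we get $P_t(B)=o(t^2)$. Likewise $P(a>(1+\theta)b)=o(t^2)$. Outside these two sets, $|a-b|\le\theta(a+b)$. Since $\theta$ is arbitrary,

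$$\int\frac{|a-b|^3}{a+b}=o(t^2).$$

Let $z=\log(b/a)$, and let $\tilde{\mathbb E}$ denote expectation under the density $ab/\rho$. We use the elementary inequalities

$$abz^2\le(a-b)^2,\qquad|2abz-(b^2-a^2)|\le C\frac{|a-b|^3}{a+b},$$

extended by continuity where $ab=0$. They give $\tilde{\mathbb E}z^2=O(t^2)$ and $\tilde{\mathbb E}z=o(t^2)$. Finally, by Jensen's inequality,

$$\int\min\Big(\prod_{i\le m}a_i^2,\prod_{i\le m}b_i^2\Big)=\rho^m\,\tilde{\mathbb E}e^{-|\sum z_i|}\ge\rho^m\exp\Big(-m|\tilde{\mathbb E}z|-\sqrt{m\tilde{\mathbb E}z^2}\Big).\qquad∎$$

**A common construction.** We use a standard maximal coupling. Fix $R\in O(r)$ and draw independent fair bits $b_\alpha\in\{0,1\}$, independently of $H$. Reveal $y_i=R^{b_\alpha}h_i$ for $i\in\omega_\alpha$, collected in a matrix $Y_\alpha$. Then

$$L^*_{\alpha\beta}=Y_\alpha R^{b_\alpha-b_\beta}Y_\beta^T.$$

The $Y_\alpha$ determine the diagonal blocks. Since $S^*_\alpha=I$, the samples carry no further information about the bits.

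Let $f_0,f_1$ be the densities of $Y_\alpha$ given $b_\alpha=0,1$, with respect to the sum of these laws. *Flag* layer $\alpha$ with probability $\min(f_0,f_1)/f_{b_\alpha}$, evaluated at $Y_\alpha$. Layers are flagged independently, with probabilities $q_\alpha=\int\min(f_0,f_1)$. Given all $Y_\alpha$, flags and samples, the bits of the flagged layers are fair and independent of all other bits.

*Proof of Theorem 5.4(a) and (b).* In (a), take $R\in G(P)\setminus\{I\}$, so that $q_\alpha=1$. In (b), fix $A\ne0$ with $J(A)<\infty$ and take $R=e^{c_1\eta A}$. Since $p_\alpha\eta^2\ge\log2$, Lemma 8.5 gives $q_\alpha\ge e^{-p_\alpha\eta^2}$ for small $c_1$.

In both cases, some layer is flagged with probability at least $1-e^{-1/2}>0.39$. Condition (A2) is determined by the $Y_\alpha$ and holds with probability at least $0.95$ for small $\eta$. Under (A2), changing a flagged bit $b_\alpha$ changes any block $L^*_{\alpha\beta}$, $\beta\ne\alpha$, in sup norm by at least

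$$\frac{\|Y_\alpha(R-I)R^{-b_\beta}Y_\beta^T\|_F}{\sqrt{p_\alpha p_\beta}}\ge\lambda\|R-I\|_F.$$

The error is at least half of this with conditional probability at least $1/2$. The overall probability is at least $0.17>1/6$. ∎

*Proof of the lower bound in Theorem 5.5.* Assume $\sigma>0$. By lower semicontinuity of $J$, there is $A$ with $|A|_P=1$ and $J(A)=\sigma^{-2}$. Fix $0<\theta<1$, and take $R=e^{tA}$ with $t=(1-\theta)\sqrt8\,\sigma\eta$. Lemma 8.5 and $\eta^2\min p_\alpha\to\infty$ give, eventually, $q_\alpha\ge e^{-(1-\theta)p_\alpha\eta^2}$ for all $\alpha$. Hence

$$\sum_\alpha q_\alpha\ge\tfrac12e^{\theta\eta^2\min p_\alpha}\to\infty,$$

and the number of flagged layers tends to infinity in probability.

Choose $x,x'\in\operatorname{supp}P$ with $|x^TAx'|=1$. Since $t\to0$ and $\sum_\alpha e^{-cp_\alpha}\to0$ for every $c>0$, with probability tending to one every $Y_\alpha$ has a row within $\theta$ of $x$ and a row within $\theta$ of $x'$.

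Group the flagged layers into disjoint pairs. For each pair $(\alpha,\beta)$, choose $i\in\omega_\alpha$ with $y_i$ near $x$ and $j\in\omega_\beta$ with $y_j$ near $x'$. The values of $L^*_{ij}$ under $(b_\alpha,b_\beta)=(1,0)$ and $(0,1)$ differ by

$$|y_i^T(R-R^{-1})y_j|\ge2t(1-C\theta)$$

for small $t$. So each pair produces an error of at least $t(1-C\theta)$ with conditional probability at least $1/4$, independently of the other pairs. Some pair does so with probability tending to one. As $\theta$ is arbitrary, the claim follows. ∎

### 8.5 Lower bounds from the samples

*Proof of Theorem 5.4(c).* Let $N_\alpha=\sum_{\beta:\nu_\beta\le\nu_\alpha}p_\beta$ and $s^2=\max_\alpha\log N_\alpha/\nu_\alpha$. Listing the nodes in order of nondecreasing $\nu_\alpha$ gives

$$\sum_\alpha p_\alpha e^{-3\nu_\alpha s^2}\le\sum_{j\ge1}\max(j,2)^{-3}<\tfrac12,$$

so $\varepsilon^2\le3s^2$. Fix a maximizing $\alpha$, and let $\mathcal N$ be the set of $N=N_\alpha$ nodes that it counts. Their layers satisfy $n_\beta\le(1+1/\delta)\nu_\alpha$, and hence $n_\beta\varepsilon^2\le C\log N$. Also $N\ge\log2/\eta^2$ is large.

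Put $t=c_1\varepsilon$. Let $f$ and $\Phi$ be the density and bi-Lipschitz map in the definition of a diffuse law. Place mass $\frac12\min\{f(x),f(x+te_1)\}dx$ on the pair $(\Phi(x),\Phi(x+te_1))$, and the same mass on its reversal. Each marginal is at most $P$; put the remaining mass on the diagonal. This defines an exchangeable pair $(h,h')$ with marginals $P$. Either $h=h'$ or $ct\le\|h-h'\|\le Ct$. By continuity of translation in $L^1$, the second case has probability at least some $c_0>0$ for all small $t$.

Draw such pairs independently for all nodes, and let $\mathcal I=\{i\in\mathcal N:h_i\ne h'_i\}$. Let $H^{[i]}$ be $H$ with $h_i$ replaced by $h_i'$. Take the true positions to be $H^{[\iota]}$, with $\iota$ uniform on $\mathcal I$, or $H$ if $\mathcal I$ is empty. By exchangeability, they are i.i.d. from $P$. With probability at least $0.9$, $|\mathcal I|\ge c_0N/2$ and $H$ satisfies (A2). Condition on such pairs, and put $v_i=h'_i-h_i$.

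For $i\in\mathcal I\cap\omega_\beta$, the precision $\Theta=I+H_\beta H_\beta^T$ changes by

$$E=e_iv_i^TH_\beta^T+H_\beta v_ie_i^T+\|v_i\|^2e_ie_i^T.$$

Since $\|\Theta^{-1/2}H_\beta\|\le1$ and $\|\Theta^{-1/2}\|\le1$, we have $\|\Theta^{-1/2}E\Theta^{-1/2}\|_F\le3\|v_i\|\le1/2$. If $x_k$ are the eigenvalues of this matrix, the Kullback–Leibler divergence per sample is

$$\frac12\sum_k\Big\{\log(1+x_k)-\frac{x_k}{1+x_k}\Big\}\le\sum_kx_k^2\le Ct^2.$$

The divergence of the data under $H^{[i]}$ from the data under $H$ is therefore at most $Cc_1^2\log N$. For small $c_1$, Fano's inequality shows that any guess of $\iota$ fails with probability at least $1/2$.

For distinct $i,j\in\mathcal I$ and $k\notin\{i,j\}$, the $(i,k)$ entries of the two candidate Gram matrices differ by $v_i^Th_k$. By (A2), $\sum_{k\ne i,j}(v_i^Th_k)^2\ge(\lambda p-2)\|v_i\|^2$. So the candidates are $ct$-separated in sup norm, and an error below $ct/2$ would identify $\iota$. ∎

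*Proof of Theorem 5.4(d).* The other layers are independent of layer $\alpha$, so we drop them and the subscript. Put $m=p_\alpha$ and $k=m-n\ge\delta m$, and let $X$ be the $n\times m$ data matrix. We claim that, for a small constant $s$, every estimator $\bar H$ satisfies

$$\mathbb P(\|\bar H-H\|_F\le s^2\sqrt m)\le Ce^{-m}.\tag{7}$$

The density of $H$ is at most $K^m$ times the standard Gaussian density, for a constant $K=K(P)$. At the cost of this factor, assume $H$ is standard Gaussian. The joint density of $(H,X)$ is then proportional to

$$\det(I+H^TH)^{n/2}\exp\{-\tfrac12(\|H\|_F^2+\|X\|_F^2+\|XH\|_F^2)\}.$$

Given $X$, this is invariant under orthogonal maps of $\ker X$ applied to the columns of $H$. Let $\Pi_X$ project onto $\ker X$, which has dimension $k$. For each column $u$ of $H$, the vector $\Pi_Xu$ is uniform on a sphere, given $X$ and its norm. By monotonicity of surface area for convex sets, a ball of radius $s^2\sqrt m$ contains at most a fraction $s^{k-1}$ of a sphere of radius at least $s\sqrt m$. The Gaussian probability of the event in (7) is thus at most

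$$rs^{k-1}+\mathbb P(\|\Pi_XH\|_F^2\le rs^2m).$$

Write $L=HH^T$ and $X=Z(I+L)^{-1/2}$, with $Z$ standard Gaussian and independent of $H$. For a unit vector $a\in\ker Z$, the vector $v=(I+L)^{1/2}a$ lies in $\ker X$, and

$$\frac{v^TLv}{\|v\|^2}=\frac{a^TLa+a^TL^2a}{1+a^TLa}\ge a^TLa.$$

So $\|\Pi_XH\|_F^2\ge\|\Pi_ZH\|^2\ge\|\Pi_ZHe_1\|^2$, and the last variable is $\chi^2_k$. Using $\mathbb P(\chi^2_k\le xk)\le(ex)^{k/2}$, the probability in (7) is at most

$$K^m\big\{rs^{k-1}+(ers^2/\delta)^{k/2}\big\}.$$

Since $k\ge\delta m$, this proves (7) for small $s$.

Now put $t=s^2/(C_0+1)$, and suppose that (A2) holds and $\|\hat L_\alpha-L^*_\alpha\|_\infty\le t$. We may take $\hat L_\alpha$ symmetric. By Lemma 8.1, some $R$ in a fixed $t$-net of $O(r)$ satisfies $\|\mathrm{Top}_r(\hat L_\alpha)R-H\|_F\le s^2\sqrt m$. By (7) and a union bound over the net, this has probability at most $Ce^{-m}$. Both this probability and the probability that (A2) fails tend to zero with $\eta$, which completes the proof. ∎
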